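# Minimal Point Process Models Closed under Marginalization and Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes with a real symmetric kernel on $n$ points have $n(n+1)/2$ parameters, and they are closed under marginalization and under reweighting of the points. We ask which other models do as well. Our models are real-analytic families of strictly positive laws on the subsets of a finite set, with a connected parameter domain. We assume no kernel, no independence structure and no symmetry under permutations.

First, we show that a sequence of such models closed under both operations either has full dimension, or has a dimension which is eventually a polynomial in $n$. If this polynomial has degree $k$, then the dimension is at least $\binom n1+\dots+\binom nk$.

Second, we find all cases in which equality holds for some $n>k$. For $k=1$ the points are independent. For $k=2$ the laws are symmetric determinantal up to exchanging presence and absence at some points, or they are ranges of increasing Markov chains, or complements of such ranges. For $k\ge3$ equality is impossible. Within this class of models, the parameter count alone forces determinantal structure, and there is no analogue of order three or higher.

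# Chapter 1. Introduction

Writing about the pairwise log-linear model for binary data, Cox and Wermuth remark that

> "In a sense this is the binary analogue of the multivariate normal distribution." (Cox and Wermuth [1994])

The analogy breaks down when a variable is summed out, since this creates interactions of higher order. Rising [2013] develops a competing analogy. A determinantal point process with a real symmetric kernel has the same number of parameters, its marginals and conditionals are again determinantal, and its pair probabilities fix it up to finitely many signs. He argues that these processes belong on the short list of dependence structures which are both general and tractable.

This raises two questions. Does any other model have these properties? Is there a similar model in which the probabilities of triples, or of larger sets, can also be fitted freely?

We answer both questions for analytic models of strictly positive laws which are closed under marginalization and *reweighting*. Reweighting multiplies the probability of each set $A$ by $\prod_{i\in A}w_i$ and renormalizes. It is the Bayesian update after independent noisy observations of the points, so we call such families *conjugate*. For a determinantal process it is a change in the qualities of the items (Kulesza and Taskar [2012]).

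We prove that a conjugate family has either $O(n)$ parameters or at least $n(n+1)/2$. In the second case, equality for a single $n\ge3$ forces the family to be of one of three explicit determinantal kinds. We also prove that no conjugate family is parameterized by its inclusion probabilities of order at most $k$ when $k\ge3$.

The closest earlier work is algebraic. Holtz and Sturmfels [2007], Oeding [2011] and Al Ahmadieh and Vinzant [2021] show that the principal minors of symmetric matrices are cut out by the translates of Cayley's hyperdeterminant. They start from a known equation. Our task is to show that an unknown analytic equation must be this one or a simpler one, and we use their theorem only in the last step.

Related questions arise for discrete integrable systems. Tsarev and Wolf [2009] show that the $2\times2\times2$ hyperdeterminant can be imposed consistently on the faces of a four-dimensional cube, and find numerically that the next hyperdeterminant is inconsistent. Petrera and Suris [2017] characterize the symmetric Darboux system among consistent three-dimensional maps given by power series close to the identity. Our consistency requirement is stronger, since it involves a continuum of slices in each direction. In exchange, we treat every order and assume no form for the equation.

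In Chapter 2 we define conjugate families and determine how their dimension grows. In Chapter 3 we find the equations which a family of minimal dimension can satisfy. In Chapter 4 we identify the processes and prove the main theorem.

# Chapter 2. Conjugate Families

In this chapter we give the definitions and examples, and prove the lower bound on the dimension.

## 2.1 Notation

For a finite set $S$ of integers, let $P_S$ be the space of complex polynomials in $z_i$, $i\in S$, of degree at most one in each variable. We write $f_A$ for the coefficient of $z^A=\prod_{i\in A}z_i$. We identify the law of a random set $Y\subseteq S$ with the polynomial $f=\sum_A\mathbb P(Y=A)z^A$.

Marginalization to $A$ is the map $\pi_A$ which sets the variables outside $A$ equal to $1$. Up to normalization, reweighting is the map $f\mapsto f^w$, where $f^w(z)=f((w_iz_i)_i)$. The inclusion probabilities $\mathbb P(A\subseteq Y)$ are the linear functionals
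$$\rho_A(f)=\partial^Af(1,\dots,1),$$
which form a basis of the dual of $P_S$. Finally, we put $[n]=\{1,\dots,n\}$ and
$$d_k(n)=\binom n1+\dots+\binom nk .$$

## 2.2 Definition and Examples

A *model* on $S$ is the image of a real-analytic map from a connected open subset of a Euclidean space into the laws with all $f_A>0$. Its *dimension* is the maximal rank of this map.

**Definition 2.2.1.** A *conjugate family* is a sequence of models $M_n$ on $[n]$ with two properties.

1. For each nonempty $S\subseteq[n]$, the marginals on $S$ of the laws in $M_n$ form the model $M_{|S|}$, when $S$ is numbered in increasing order.
2. Each $M_n$ is closed under reweighting by every $w\in(0,\infty)^n$.

We give four examples.

*Independent points.* Here the dimension is $d_1(n)=n$.

*Positive $L$-ensembles.* Here $\mathbb P(Y=A)\propto\det L_A$, with $L$ real, symmetric and positive definite. Marginalization takes a principal submatrix of the kernel $K=L(I+L)^{-1}$, and reweighting replaces $L_{ij}$ by $\sqrt{w_iw_j}\,L_{ij}$. The law determines $L$ up to finitely many signs (Rising [2013], Theorem 4.2.14), so the dimension is $d_2(n)=n(n+1)/2$.

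*Regenerative sets.* We call $Y$ regenerative if, for every $e$, its parts to the left and right of $e$ are independent given $e\in Y$. Equivalently, $Y$ is the set of points of $[n]$ visited by an increasing Markov chain from $0$ to $n+1$. Counting transition probabilities gives dimension $d_2(n)$. Both operations preserve regeneration. Every such law extends to one more point, by diverting a small part of each jump over that point through it. The complements of regenerative sets form another conjugate family.

*Polynomial densities.* Following Bahadur [1961], let $\mathbb P(Y=A)\propto w^AQ(\mathbf 1_A)$, where $w$ is positive and $Q$ is a polynomial of degree at most $k$ which is positive on $\{0,1\}^n$. This is a conjugate family whose dimension lies between $d_k(n)$ and $d_k(n)+n$.

## 2.3 Generic Points

It is convenient to replace a model by the cone of its positive multiples, which raises the dimension by one. We write $T$ for the complexified image of the derivative of a parameterization, at a parameter of maximal rank. A property is *generic* if it holds outside a null set of parameters. A condition on $(f,T)$ is *constructible* if it is a Boolean combination of polynomial equations in $f$ and the Plücker coordinates of $T$.

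**Lemma 2.3.1.** *All parameterizations of a cone have the same maximal rank. A constructible condition is either generically true or generically false, and which of these occurs does not depend on the parameterization.*

*Proof.* Let $d$ be the maximal rank. The parameters of smaller rank have an image of Hausdorff dimension at most $d-1$ (Federer [1969], 3.4.3). The image of the others is a countable union of $d$-dimensional submanifolds. Hence $d$ is the Hausdorff dimension of the cone.

By analyticity, a polynomial equation holds either at all parameters of maximal rank or on a null set. Suppose it always holds for one parameterization. A submanifold coming from a second parameterization meets one coming from the first in a set of positive measure. Their tangent spaces agree at the density points of this set, so the equation always holds for the second parameterization too. □

Near a generic parameter the image is a real-analytic submanifold. We write $X$ for its complexification, which we shrink whenever necessary. Any finite list of constructible conditions takes its generic truth values throughout $X$, and all coefficients of the points of $X$ are nonzero.

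If the model is closed under reweighting, then $(\theta,w)\mapsto f_\theta^w$ is a second parameterization of the cone, so it has the same maximal rank. By the constant rank theorem, $X$ is then locally invariant under scaling and under $f\mapsto f^w$, for complex $w$ near $(1,\dots,1)$.

## 2.4 The Growth of the Dimension

Our argument adapts the standard monomial approach to the Sauer–Shelah lemma (Anstee et al. [2002]). Fix a conjugate family. Order sets by declaring $B<A$ when the largest element of $A\triangle B$ lies in $A$.

Call $A\subseteq[n]$ *standard* if, on a generic tangent space of the cone over $M_n$, the functional $\rho_A$ is not a linear combination of the $\rho_B$ with $B<A$. The standard functionals form a basis of $T^*$, so there are $1+\dim M_n$ of them. We record each set as a binary word of length $n$.

**Lemma 2.4.1.** *Deleting a letter from a standard word gives a standard word. If some word of length $n$ is not standard, then the word consisting of $n$ ones is not standard.*

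*Proof.* Let $S=[n]\setminus\{l\}$, and suppose that $A\subseteq S$ is not standard for the marginal on $S$. On the tangent spaces of $\pi_SX$ we then have $\rho_A=\sum_{B<A}c_B\rho_B$, with $B\subseteq S$ and analytic coefficients $c_B$.

Let $v$ be tangent to $X$ at $f$. For $t$ near $1$, reweighting shows that $v|_{z_l=t}$ is tangent to $\pi_SX$ at $f|_{z_l=t}$. Therefore
$$\rho_A(v)+(t-1)\rho_{A\cup l}(v)=\sum_{B<A}c_B(t)\bigl(\rho_B(v)+(t-1)\rho_{B\cup l}(v)\bigr).$$
The value and the derivative at $t=1$ show that neither $A$ nor $A\cup l$ is standard in $[n]$. This proves the first claim.

The set $[n]$ is standard exactly when $\prod_i(z_i-1)\in T$. In that case, reweighting gives $\prod_i(z_i-w_i)\in T$ for all $w$ near $(1,\dots,1)$. These polynomials span $P_{[n]}$, so every word of length $n$ is standard. □

We say that a model has *order $k$* if, for every subset $S$ of its ground set, the $\rho_A$ with $A\subseteq S$ and $|A|\le k$ are generically local coordinates on the cone over its marginal on $S$. Thus the inclusion probabilities of order at most $k$ vary freely, and those inside $S$ locally determine the law on $S$.

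**Theorem 2.4.2.** *Let $(M_n)$ be a conjugate family with $\dim M_n<2^n-1$ for some $n$. Then $\dim M_n$ agrees for large $n$ with a polynomial of some degree $k\ge1$, and*
$$\dim M_n\ge d_k(n)\quad\text{for every }n.$$
*If equality holds for some $n>k$, then every $M_n$ has order $k$.*

*Proof.* By Lemma 2.4.1, the number of ones in a standard word is bounded. Encode a word with $j$ ones by the lengths of its $j+1$ possibly empty runs of zeros. The standard words with $j$ ones then form a downward closed subset of $\mathbb N^{j+1}$.

The number of elements of such a set with a given sum is the Hilbert function of a monomial ideal, so it is eventually a polynomial. If that polynomial has degree $k$, the set contains all vectors supported on some $k+1$ coordinates (Cox et al. [2015], Chapter 9). Summing over $j$ shows that $\dim M_n$ is eventually a polynomial. Its degree $k$ is positive, since reweighting alone provides $n$ dimensions.

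It follows that there are standard words with $k+1$ arbitrarily long runs of zeros. Every word with at most $k$ ones arises from one of these by deleting letters, so it is standard. This gives the bound.

Suppose equality holds for some $n>k$. Then $[k+1]$ is not standard in $[n]$. The sets preceding it are its own subsets, so it is not standard in $[k+1]$ either. By Lemma 2.4.1, the standard words of every length are exactly those with at most $k$ ones. □

Polynomial densities show that every degree $k$ occurs.

# Chapter 3. Models of Order $k$

A model of order $k$ imposes one equation on each set of $k+1$ points. In this chapter we show that the equations on the subsets of $k+2$ points are rarely compatible with reweighting.

## Example: Three Points

Let $\sigma_{ij}$ be the covariance of the indicators of $i$ and $j$, and let $\kappa$ be the joint central moment of three indicators. For a symmetric kernel we have $\sigma_{ij}=-K_{ij}^2$ and $\kappa=2K_{12}K_{13}K_{23}$. Hence
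$$\operatorname{Det}(f)=\kappa^2+4\sigma_{12}\sigma_{13}\sigma_{23}=0. \tag{3.1}$$

Here $\operatorname{Det}$ is Cayley's hyperdeterminant, a quartic form on $P_{[3]}$. It is invariant under $SL_2^3$, acting by Möbius substitutions with denominators cleared. It vanishes on every polynomial with a singular zero, meaning a zero at which the gradient also vanishes (Gelfand et al. [1994], Chapter 14).

Independent points and regenerative sets satisfy simpler equations. A *minor equation* for $g\in P_S$, with *pivot* $c\in S$, is one of the form
$$g_C\,g_{C'\cup c}=g_{C'}\,g_{C\cup c},\qquad C\ne C',\quad C,C'\subseteq S\setminus\{c\}. \tag{3.2}$$

## 3.1 Notation and Terminology

### 3.1.1 Conormals

We represent linear functionals on $P_S$ by polynomials in new variables $u_i$, again of degree at most one in each, through the rule
$$\langle u^{S\setminus A},f\rangle=(-1)^{|A|}f_A .$$
Then $\prod_i(u_i-t_i)$ is evaluation at $t$, and $\rho_A=\pm\prod_{i\notin A}(u_i-1)$. If $a$ does not involve $u_l$, then
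$$\langle(u_l-t)a,f\rangle=\langle a,f|_{z_l=t}\rangle,\qquad \langle a,f\rangle=-\langle a,\partial_lf\rangle, \tag{3.3}$$
where the pairings on the right are taken on $S\setminus\{l\}$.

A *conormal* is a functional which annihilates a tangent space. Suppose $a$ is conormal at $g$ to a manifold which is locally invariant under scaling and reweighting. Since $\langle a^w,g^w\rangle=w^S\langle a,g\rangle$, the polynomial $a^w$ is conormal at $g^w$. The vectors $g$ and $z_i\partial_ig$ are tangent, so
$$\langle a,g\rangle=\langle u_i\partial_ia,g\rangle=0. \tag{3.4}$$
When the coefficients of $g$ are nonzero, neither $a$ nor $u_i\partial_ia$ can therefore be a nonzero monomial.

### 3.1.2 Types

The irreducible factors of a nonzero $a$ involve disjoint sets of variables. We call an index $i$

- *frozen* in $a$ if $u_i$ is absent from $a$ or divides $a$;
- *free* in $a$ if $u_i-r$ divides $a$ for some $r\ne0$;
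- *linked to $j$* in $a$ if $j\neq i$ and $u_i,u_j$ occur in the same irreducible factor.

Every index is frozen, free, or linked to another index.

**Lemma 3.1.1.** *Distinct indices $i,j$ are linked in $a$ if and only if $\Delta_{ij}a=\partial_ia\,\partial_ja-a\,\partial_i\partial_ja$ is not the zero polynomial. In that case, for generic values of the other variables, $a=0$ is the graph of a Möbius map between $u_i$ and $u_j$.*

*Proof.* Up to sign, $\Delta_{ij}a$ is the determinant of the four coefficients of $a$ as a polynomial in $u_i,u_j$. It vanishes if the indices are not linked. If both variables occur in an irreducible factor $R$, then $\Delta_{ij}a=(a/R)^2\Delta_{ij}R$. This is nonzero because $R$ cannot divide $\partial_iR\,\partial_jR$. □

In a model of order $k$, the marginal on a set $S$ of $k+1$ points is generically a hypersurface, so it has one conormal up to scale. The *type* of $S$ records:

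1. which indices are frozen or free, and which pairs are linked, in the generic conormal;
2. which minor equations hold identically on $S$.

We compare types through the increasing bijection from $S$ to $[k+1]$. There are finitely many types for each $k$. The model is *uniform* if all sets of $k+1$ points have the same type.

## 3.2 The Conormal Space

For the rest of this chapter, let $k\ge1$ and $m=k+2$. We fix a model of order $k$ on $[m]$ which is closed under reweighting, and a generic piece $X$ of its cone.

Let $N$ be the conormal space of $X$ at $f$. It is complementary to the span of the $\rho_A$ with $|A|\le k$. That span consists of the polynomials which vanish, together with their gradient, at $u=(1,\dots,1)$. Hence $\dim N=m+1$, and
$$h\mapsto(h(u),\nabla h(u))\quad\text{is an isomorphism }N\to\mathbb C^{m+1} \tag{3.5}$$
for all $u$ near $(1,\dots,1)$.

Let $H_l$ be the hypersurface $\pi_{[m]\setminus l}X$. For $t$ near $1$, the map $g\mapsto g|_{z_l=t}$ is a reweighting followed by a marginalization, so it is a submersion from $X$ to $H_l$. Let $a_l(t)$ be the conormal of $H_l$ at $f|_{z_l=t}$, and write $a_l=a_l(1)$. By (3.3),
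$$h_l(t)=(u_l-t)\,a_l(t)\in N .$$

By (3.5), this is the only element of $N$ divisible by $u_l-t$, up to scale. It solves a linear system depending polynomially on $t$. We may therefore scale it to be a polynomial in $t$ with no nonconstant factor depending on $t$ alone. The uniqueness then holds for all but finitely many $t\in\mathbb C$.

Studying curves of conormals in a common projective space is a method from web geometry (Chern and Griffiths [1978]). The next proof is a variant of the classical trisecant lemma.

**Lemma 3.2.1.** *There is a partition of $[m]$ into blocks with the following property. For each block $\beta$ there is a polynomial $G_\beta$ in the variables outside $\beta$ such that, for $l\in\beta$ and generic $t$,*
$$h_l(t)\propto G_\beta\prod_{j\in\beta}\bigl(u_j-\mu_{lj}(t)\bigr), \tag{3.6}$$
*where the $\mu_{lj}$ are Möbius maps and $\mu_{ll}(t)=t$.*

*Proof.* Fix a point $x$ near $(1,\dots,1)$. By (3.5), the polynomial $h_j(x_j)$ vanishes at $x$, and its gradient there is a nonzero multiple of the $j$th coordinate vector. These $m$ polynomials form a basis of the elements of $N$ which vanish at $x$. The derivative $h_j'(x_j)$, taken with respect to $t$, does not vanish at $x$, since its value there is minus that nonzero multiple.

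Let $R(t,u)$ be an irreducible factor of $a_l(t)$ in $\mathbb C[t,u]$ which involves $t$. Let $J$ be the set of indices of its other variables. Then $J$ is nonempty and $l\notin J$. We claim that $|J|=1$.

Near a generic $x$, choose an analytic root $\tau=\tau(x_J)$ of $R(\cdot,x)$. Since $R$ is irreducible, its partial derivatives in $t$ and in $u_j$, $j\in J$, are nonzero at $(\tau,x)$. In particular $\partial_j\tau\ne0$ for $j\in J$.

The polynomial $h_l(\tau)$ vanishes at $x$. Its gradient there is a multiple of $\nabla_uR(\tau,x)$, and is nonzero by (3.5). Hence
$$h_l(\tau)=\sum_{j\in J}c_j(x_J)\,h_j(x_j),\qquad c_j\ne0 .$$
Let $W$ be the span of the $h_j(x_j)$ with $j\in J$. Differentiating in $x_j$ gives
$$(\partial_j\tau)\,h_l'(\tau)\equiv c_j\,h_j'(x_j)\pmod W .$$
So the space $W^+=W+\mathbb C\,h_j'(x_j)$ is the same for every $j\in J$.

Suppose that $|J|\ge2$. Given $i\in J$, describe $W^+$ using some $j\ne i$. The derivative in $x_i$ of each basis vector is then either zero or $h_i'(x_i)$, which lies in $W^+$. Thus $W^+$ does not depend on $x$.

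Since $\tau$ is not constant, $W^+$ contains $h_l(t)$ for every $t$, and in particular $h_l(x_l)$. This polynomial vanishes at $x$, so it lies in $W$. That contradicts the independence of $h_1(x_1),\dots,h_m(x_m)$, and the claim follows.

Thus $R=0$ has the form $u_j=\mu(t)$, with $\mu$ rational and nonconstant. By uniqueness, $h_l(t)\propto h_j(\mu(t))$ for generic $t$. The polynomial $h_j(s)$ has at most one factor of the form $u_l-t$, so $\mu$ is generically injective and hence Möbius.

Put $l$ and $j$ in the same block when $h_l(t)\propto h_j(\mu(t))$ for some Möbius map $\mu$. This is an equivalence relation. Collecting the factors which do not involve $t$ into $G_\beta$ gives (3.6). □

As $X$ is generic, the partition is the same at all its points. Reweighting at $l$ rescales $t$, so we may also assume that $\mu_{lj}(1)\notin\{0,\infty\}$. Consequently:

> The other members of the block of $l$ are free in $a_l$. If $l$ and $j$ are in the same block, then $a_l$ and $a_j$ have the same frozen indices. $\qquad(3.7)$

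Each factor of $a_l$ can be recovered up to scale by fixing the remaining variables, so it depends analytically on $f$.

## 3.3 Two Consequences of Reweighting

Lemma 3.2.1 concerns a single tangent space. We now let the point $f$ move.

**Lemma 3.3.1.** *Let $\beta\subseteq[m]$ have at least two elements, and put $A=[m]\setminus\beta$. Suppose that at each $f\in X$ there is a polynomial $G$ in the variables $u_A$ such that, for all $l\in\beta$ and all $t$ near $1$, $a_l(t)$ is the product of $G$ and a polynomial in the variables $u_\beta$. Then either $G$ is a monomial, or some $H_l$ satisfies a minor equation.*

*Proof.* Use the $\rho_B$ with $|B|\le k$ as coordinates on $X$. For $l\in\beta$, the projective class $[G]$ is determined by $\pi_{[m]\setminus l}f$. It therefore does not depend on any coordinate with $l\in B$. Hence $[G]$ is a function of $q=\pi_Af$, which ranges over an open subset of $P_A$.

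If $[G]$ is constant, then $G^w\propto G$ for all $w$ near $(1,\dots,1)$, and $G$ is a monomial. Otherwise let $\varphi(q)$ be a nonconstant ratio of two coefficients of $G$. This function is homogeneous of degree zero.

Fix $c\in\beta$ and write $\pi_{A\cup c}f=q+(z_c-1)v$. By hypothesis, reweighting at $c$ does not change $[G]$. Thus
$$\varphi(q+sv)=\varphi(q)\quad\text{for small }s. \tag{3.8}$$
If $|\beta|\ge3$, the pair $(q,v)$ ranges over an open set, and (3.8) makes $\varphi$ constant. So $\beta=\{c,l\}$ for some $l$.

Work near a point where $d\varphi_q\ne0$. The hypersurface $H_l$ lies in the smooth hypersurface $\{d\varphi_q(v)=0\}$, so locally the two coincide. Hence (3.8) holds for an open set of $v$ in the hyperplane $\ker d\varphi_q$, which contains $q$ by homogeneity. The level sets of $\varphi$ are therefore pieces of hyperplanes. It follows that $[d\varphi_q]$ depends only on $\varphi(q)$, and so traces out a curve.

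The hyperplane $\ker d\varphi_q$ is the span of the fiber of $H_l$ over $q$, so reweighting on $A$ locally preserves this curve. The orbit of $[d\varphi_q]$ thus has dimension at most one. No three vertices of a cube are collinear, so $d\varphi_q$ has at most two monomials. It has exactly two, since it annihilates $q$.

Both $q$ and $v$ are annihilated by this binomial. Hence $q_Cv_{C'}=q_{C'}v_C$ for two locally fixed sets $C\ne C'$. This is (3.2), and it extends to all of $H_l$ by analyticity. □

For fixed $l$, let $N_t$ be the space of restrictions of elements of $N$ to $u_l=t$.

**Lemma 3.3.2.** *Suppose that $\{l\}$ is a block.*

1. *For $t$ near $1$, the space $N_t$ contains $a_l$ and $u_i\partial_ia_l$ for every $i\ne l$.*
2. *If $a_l$ has a free index, then some $H_j$ satisfies a minor equation.*

*Proof.* For $g\in X$, let $b(g)$ denote either the polynomial $a_l$ at $g$ or $u_i\partial_ia_l$ at $g$. By (3.6), the conormal of $H_l$ is the same at all the points $g|_{z_l=s}$. Thus (3.4) gives $\langle b(g),g|_{z_l=s}\rangle=0$ for $s$ near $1$, and so $\langle b(g),\partial_lg\rangle=0$.

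On the fiber of $g\mapsto g|_{z_l=t}$ through $f$, we may take $b(g)$ to be a constant $b$. By (3.3), $b$ annihilates the tangent space of this fiber, which is $\{v\in T:v|_{z_l=t}=0\}$. Therefore $b$ is the sum of an element of $N$ and a multiple of $u_l-t$. Setting $u_l=t$ proves the first claim.

Now suppose that $a_l=(u_i-r)G$ with $r\ne0$. Then $N_t$ contains both $(u_i-r)G$ and $u_iG$, so it contains $(u_i-s)G$ for every $s$.

The space $N_t$ has dimension $m$ and inherits property (3.5) in the remaining $m-1$ variables. For $s$ near $1$, its only element divisible by $u_i-s$ is therefore $h_i(s)|_{u_l=t}$, up to scale. So $a_i(s)|_{u_l=t}\propto G$ for all $s,t$ near $1$. In other words, $a_i(s)$ is $G$ times a polynomial in $u_l$.

Lemma 3.3.1 now applies with $\beta=\{i,l\}$. The polynomial $G$ is not a monomial, by (3.4) applied to $u_i\partial_ia_l=u_iG$. Hence a minor equation holds. □

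## 3.4 Finding the Equations

**Theorem 3.4.1.** *Consider a uniform model of order $k\geq1$ on $k+2$ points which is closed under reweighting. One of the following holds for all its laws.*

1. *$k=1$, and every two indicators are independent.*
2. *$k=2$, and for all $i<e<j$ the indicators of $i$ and $j$ are independent given $e\in Y$.*
3. *$k=2$, and the same holds given $e\notin Y$.*
4. *$k=2$, and every marginal on three points satisfies (3.1).*

*If the common type includes a minor equation, one of the first three alternatives holds. Otherwise the fourth holds.*

*Proof.* A polynomial identity on $X$ holds on the whole model, so it suffices to work on $X$. We will use the *gaps* of a set $E$ of integers, meaning the $|E|+1$ intervals into which it divides the line.

**Case 1: the type includes a minor equation.** Fix such an equation and any $l\in[m]$. On $[m]\setminus\{l\}$ the equation has a pivot $c$ and sets $C,C'\subseteq A=[m]\setminus\{l,c\}$. Put $B=C\triangle C'$.

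Differentiating (3.2) gives
$$a_l=(u_c-r)\bigl(\alpha\,u^{A\setminus C}+\alpha'u^{A\setminus C'}\bigr),\qquad r,\alpha,\alpha'\ne0,$$
where $\alpha/\alpha'=\pm q_{C'}/q_C$ and $q=\pi_Af$. Thus $c$ is free and the indices in $A\setminus B$ are frozen. The indices in $B$ are linked if $|B|\ge2$. If $B$ has one element, that element is free.

Suppose that $B$ does not meet the block of $l$. Then the binomial factor of $a_l(t)$ is independent of $t$, up to scale. So reweighting at $l$ leaves $q_{C'}/q_C$ unchanged. This says that
$$H_c\text{ satisfies (3.2) with pivot }l\text{ and the same sets }C,C'. \tag{3.9}$$

If $|B|\ge2$, then (3.7) shows that (3.9) applies. The only free index of $a_l$ is $c$, and the only free index of $a_c$ is $l$. By uniformity, $l$ and $c$ lie in the same gap of $A$. But choosing $l$ amounts to inserting a point anywhere in an ordered set of $k+1$ points. We can therefore put $l$ in any of the $k+1\ge2$ gaps of $A$, which is a contradiction.

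Hence $B=\{d\}$. The free indices of $a_l$ are $c$ and $d$, and its frozen indices form a set $E$ of size $k-1$. There are two possibilities.

- If $d$ is not in the block of $l$, then (3.9) shows that $a_c$ has frozen set $E$. By uniformity, $l$ lies in the same gap of $E$ as $c$.
- If $d$ is in the block of $l$, then (3.7) shows that $a_d$ has frozen set $E$. By uniformity, $l$ lies in the same gap of $E$ as $d$.

We can put $l$ in any of the $k$ gaps of $E$, so each gap contains $c$ or $d$. Either $k=1$, or $k=2$ and the single frozen index lies between $c$ and $d$. The minor equation is then one of the first three alternatives.

From now on we assume that no minor equation holds.

**Case 2: every block is a singleton.** By Lemma 3.3.2, no index is free. The conormal is not a monomial, so the type has two linked positions. Let $i\in[k+1]$ be one of them, and put $l=i+1$.

The ordered sets $[m]\setminus\{l\}$ and $[m]\setminus\{i\}$ differ only in their $i$th element. By uniformity, there is an index $j$ which is linked to $i$ in $a_l$ and linked to $l$ in $a_i$.

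Give the $k$ variables other than $u_i,u_j$ generic values $x_r$ near $1$, and write $t=x_l$. The $k$ independent elements $h_r(x_r)$ restrict to zero. Hence $N$ restricts to a space $N'$ of dimension at most $3$.

By Lemma 3.1.1, $a_i$ restricts to a nonzero multiple of $u_j-\nu(t)$, where $\nu$ is a Möbius map. Since $\{i\}$ is a block, $N'$ contains $(u_i-s)(u_j-\nu(t))$ for every $s$. Setting $u_j=\nu(t)$ therefore maps $N'$ to a space of dimension at most one.

By Lemma 3.3.2, this space contains the restrictions of $a_l$ and $u_i\partial_ia_l$. The value $\nu(t)$ is generic, so by Lemma 3.1.1 these are nonzero multiples of $u_i-r$ and $u_i$, with $r\ne0$. They are linearly independent, which is a contradiction.

**Case 3: some block has at least two elements.** By (3.7) and uniformity, every $a_l$ has a free index. By Lemma 3.3.2, no block is a singleton. Lemma 3.3.1 then shows that every $G_\beta$ is a monomial.

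For $l\ne1$, the index $1$ is thus free in $a_l$ if $l$ is in its block, and frozen otherwise. The first possibility occurs, and the index $1$ always occupies the first position. By uniformity, there is only one block.

Now $h_1(t)$ is evaluation at the point $\mu(t)=(\mu_{1j}(t))_{j\in[m]}$. It annihilates the tangent vectors $f$ and $z_j\partial_jf$. Hence $f$ and its gradient vanish along the whole curve $\mu$.

Let $Q\subseteq P_{[m]}$ be the space of polynomials which vanish with their gradient along the diagonal $z_1=\dots=z_m$. Möbius substitutions in $z_2,\dots,z_m$ carry the curve $\mu$ to the diagonal. Therefore $X\subseteq SL_2(\mathbb C)^{m-1}\cdot Q$.

A polynomial $g$ lies in $Q$ exactly when $g_\emptyset=g_{[m]}=0$ and
$$\sum_{A\ni j,\ |A|=s}g_A=0\qquad(1\le j\le m,\ \ 1\le s\le m-1).$$
For each $s$ these $m$ conditions are independent, because the indicator vectors of the $s$-element sets span $\mathbb C^m$. So $Q$ has codimension $m(m-1)+2$. Since $X$ has codimension $m+1$, we obtain
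$$m+1\ \ge\ m(m-1)+2-3(m-1),$$
that is,
$$(m-1)(m-4)\le0 .$$

Thus $m\le4$. Each marginal $\pi_{[m]\setminus l}f$ has a singular zero at $(\mu_{lj}(1))_{j\ne l}$. For $m=3$ this implies a minor equation, which we have excluded. Hence $m=4$, and every marginal on three points satisfies (3.1). □

# Chapter 4. The Minimal Families

In this chapter we pass from equations on small marginals to the processes themselves.

## 4.1 From Equations to Processes

We use the real form of the theorem of Oeding [2011].

**Theorem 4.1.1** (Al Ahmadieh and Vinzant [2021], Corollary 5.4)**.** *Let $g\in P_{[n]}$ have real coefficients, with $g_\emptyset=1$. These coefficients are the principal minors of a real symmetric matrix if and only if $g_{\{i\}}g_{\{j\}}\ge g_{\{i,j\}}$ for all $i\ne j$, and every translate of $\operatorname{Det}$ under $SL_2(\mathbb R)^n\rtimes S_n$ vanishes at $g$.*

By the invariance of $\operatorname{Det}$, the last condition says that $\operatorname{Det}$ vanishes whenever all but three of the variables of $g$ are given numerical values. It is preserved by Möbius substitutions.

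**Lemma 4.1.2.** *Consider a uniform model of order $k\geq1$ on $n\ge k+2$ points which is closed under reweighting. One of the following holds.*

- **(I)** *$k=1$, and under every law the points are independent.*
- **(R)** *$k=2$, and under every law $Y$ is regenerative.*
- **(C)** *$k=2$, and under every law the complement of $Y$ is regenerative.*
- **(D)** *$k=2$, and for every law there is a set $F$ such that $Y\triangle F$ is a positive $L$-ensemble.*

*In case (D), if all the laws have nonpositive covariances between distinct points, we may take $F=\emptyset$.*

*Proof.* Apply Theorem 3.4.1 to the marginals on $k+2$ points. By uniformity, the same equation holds on every set $S$ of $k+1$ points. By reweighting, it holds when the variables of $f$ outside $S$ are given any positive values. It therefore holds identically in those variables.

In the first alternative, $\Delta_{ij}f=0$ for all $i\ne j$. By Lemma 3.1.1, $f$ is a product of polynomials in one variable, which is (I). In the second, $\Delta_{ij}(\partial_ef)=0$ for $i<e<j$. So no irreducible factor of $\partial_ef$ has variables on both sides of $e$, which is (R). The third gives (C) in the same way, using $f|_{z_e=0}$.

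In the fourth alternative, first take a generic law. All $\sigma_{ij}$ are nonzero, since the pair probabilities vary freely. By (3.1), the product of the covariances around each triangle is negative.

Put $F=\{j>1:\sigma_{1j}>0\}$ and replace $Y$ by $Y\triangle F$. This is a Möbius substitution in $f$. It makes every $\sigma_{1j}$ negative and preserves the products around triangles, so it makes all the covariances negative.

Theorem 4.1.1 now applies to $f(1+z)=\sum_A\rho_Az^A$. It gives a real symmetric $K$ with $\rho_A=\det K_A$. We have $\det(I-K)=f_\emptyset>0$, and the principal minors of $L=K(I-K)^{-1}$ are $f_A/f_\emptyset>0$. So $L$ is positive definite.

An arbitrary law in the model is a limit of generic laws, and we may assume that these share the same $F$. Their matrices $L$ are bounded, since the diagonal entries converge and $L_{ij}^2\le L_{ii}L_{jj}$. A subsequential limit represents the limiting law. Its principal minors are positive, so it is positive definite. □

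## 4.2 The Main Theorem

**Theorem 4.2.1.** *Let $(M_n)$ be a conjugate family with $\dim M_n<2^n-1$ for some $n$. Then $\dim M_n$ is eventually a polynomial in $n$ of some degree $k\ge1$, and $\dim M_n\ge d_k(n)$ for every $n$.*

*If equality holds for some $n>k$, then $k\le2$, and one of (I), (R), (C), (D) holds throughout the family. All four cases occur.*

*Proof.* Theorem 2.4.2 gives the first part, and shows that equality makes every $M_n$ a model of order $k$. Every marginal on $k+1$ points is $M_{k+1}$, so these models are uniform by Lemma 2.3.1.

Lemma 4.1.2 applies for all $n\ge k+2$, with the same alternative, since the type is the same. The conclusion passes to smaller $n$ by marginalization. The examples of Section 2.2 realize the four cases. □

**Corollary 4.2.2.** *Let $(M_n)$ be a conjugate family whose dimension is not $O(n)$. Then $\dim M_n\ge n(n+1)/2$ for every $n$.*

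*If equality holds for one $n\ge3$, then every law in the family is a determinantal point process, with a kernel that need not be symmetric. If the family is also invariant under permutations of the points, then (D) holds.*

*Proof.* Either the family has full dimension, or its degree is at least two. This gives the bound. Since $d_3(n)>d_2(n)$ for $n\ge3$, equality forces degree two, and Theorem 4.2.1 gives (R), (C) or (D).

The range of a Markov chain which never revisits a state is determinantal (Borodin [2008]). Taking the symmetric difference with a fixed set preserves the determinantal property (Borodin et al. [2000], Appendix). So all three cases are determinantal.

Finally, (R) together with invariance under permutations would give $\rho_{13}/\rho_1=\rho_{123}/\rho_{12}=\rho_{23}/\rho_2$. This is impossible in a model of order two. Taking complements excludes (C). □

The obstruction at higher orders does not need a sequence of models, or any relation between the marginals on different sets.

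**Theorem 4.2.3.** *For every $k\ge3$ there is an $n_0$ such that no model of order $k$ on $n\ge n_0$ points is closed under reweighting.*

*For every $r\ge4$, each model of order two on sufficiently many points which is closed under reweighting has a marginal on $r$ points satisfying (R), (C) or (D).*

*Proof.* Color the sets of $k+1$ points by their types. By Ramsey's theorem, a large enough ground set contains a subset of any prescribed size on which the model is uniform. The marginal there has order $k$ and is closed under reweighting, so Lemma 4.1.2 applies. □

Reweighting cannot be replaced by exact conditioning in these results. The polynomial densities of Section 2.2 with $w=(1,\dots,1)$ have dimension exactly $d_k(n)$ for every $k$. They are closed under marginalization and under conditioning on the presence or absence of a point.

# Chapter 5. Open Problems and Future Work

**Chapter 2**

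- Determine which polynomials occur as the dimension of a conjugate family.
- For $k\ge3$ and $n>k$, the least dimension of a family of degree $k$ lies between $d_k(n)+1$ and $d_k(n)+n$. Find its value.

**Chapter 3**

- Classify the families of order $k$ which are closed only under marginalization and exact conditioning.
- Extend the classification to variables with more than two values.

**Chapter 4**

- Describe all models of order two which are closed under reweighting, without passing to a uniform marginal.
- Find an extremal property which singles out complex Hermitian kernels.
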